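\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Ps}{\mathcal{P}}

\begin{document}
\title{Safe Stabilization by Superposition:\\ When Can Universal Formulas Simply Be Added?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether feedback laws designed separately from a control Lyapunov function (CLF) and from control barrier functions (CBFs) can be added, with no blending logic between them. The setting is a smooth control-affine system with unconstrained inputs, strictly compatible certificates, and the small control property. For one input and one barrier the answer is yes: the average of two Sontag formulas with a common weight satisfies both inequalities exactly where they are compatible. We classify the pairs of formulas with this property. With several inputs, the same average works precisely when the weight exceeds an explicit threshold that depends on both inequalities. We then consider arbitrary continuous memoryless modules, each of which sees the plant only through its own Lie-derivative data and is silent when the input does not affect its certificate. In state dimension at least five, with a second input or a second barrier, every rule that adds such modules fails for some compatible system on an open set of initial states, even if infinite repulsion at the boundary is allowed. One integrator in the CLF module restores safe stabilization for any number of inputs and barriers.
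\end{abstract}

\section{Introduction}\label{sec:intro}

A control Lyapunov function (CLF) yields an explicit stabilizer through Sontag's formula \cite{sontag}, and a control barrier function (CBF) \cite{ames} yields an explicit safe controller in the same way \cite{krstic,cohen23}. The difficulty in safe stabilization lies in using the two together.

\paragraph*{Blending Two Formulas}
For single-input systems, Wang and Krsti\'c \cite{wk} compute the two formulas separately and pass them to a blending stage. That stage reads the Lie derivatives of both certificates, distinguishes four sign cases, and combines minima, maxima, and a sigmoid $\lambda$. Its output is continuous away from the origin and satisfies both inequalities when they are compatible.

\paragraph*{Is the Blending Stage Needed?}
The simplest replacement is a summing junction. Each module could then be designed, added, or removed without reference to the others. Artificial potential fields \cite{khatib} have this structure, and their local minima \cite{koren} suggest that it cannot be reliable. Those failures, however, concern particular formulas, and they often occur around obstacles that rule out every continuous global stabilizer. Compatibility removes that obstruction. We ask whether \emph{some} choice of modules makes the sum succeed for \emph{every} compatible system.

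\paragraph*{Contributions}
For smooth systems with $m$ unconstrained inputs, $N$ barriers, strictly compatible certificates, and the small control property, we prove the following.
\begin{enumerate}[(i)]
\item For $m=N=1$, the average of two Sontag formulas with any common weight satisfies both inequalities. It is real analytic in the data and has no case distinctions. For $N=1$ and $m\ge2$, it succeeds exactly above an explicit threshold on the weight (Theorem~\ref{thm:avg}).
\item For $m=N=1$, we find all pairs of continuous formulas, vanishing with their input coefficients, whose sum satisfies every compatible pair of inequalities (Theorem~\ref{thm:class}).
\item In state dimension $n\ge5$, a universal memoryless superposition rule, in the sense of Definition~\ref{def:rule}, exists \emph{only} for $m=N=1$. In all other cases the trajectories themselves fail, already for a quadratic CLF and affine barriers (Theorem~\ref{thm:nogo}).
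\item With one integrator in the CLF module, superposition gives safety and convergence for all $n$, $m$, and $N$, although it need not enforce the inequalities pointwise (Theorem~\ref{thm:dyn}).
\end{enumerate}

\paragraph*{Comparison with Prior Work}
The weighted Sontag formula used here is that of Freeman and Primbs \cite{fp}. Half-Sontag and softplus formulas for one barrier appear in \cite{krstic,cohen23}. The closest additive result is that of Cohen, Lavretsky, and Ames \cite{cla}, who solve a quadratic program with box constraints on outputs by a sum of rectified terms. For two opposing scalar constraints, that sum is the nonsmooth zero-weight limit of our average.

Smooth laws for several constraints have been obtained from weighted centroids \cite{ong19,ong26}. The recent paper \cite{ong26} gives a Sontag-type formula for antiparallel constraints and treats general pairs with Gaussian weights. Other constructions minimize a strictly convex function \cite{mestres} or merge the certificates into one \cite{wk2}. These methods process the constraints jointly. For a CLF-CBF pair, our formula needs two square roots and a shared weight, with no restriction on the relative position of the constraint normals.

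Potential fields are related to safety filters in \cite{singletary,lisun}. We know of no earlier impossibility result that covers all additive designs under compatibility. The proof of ours borrows the loop construction of convex integration \cite{gromov}. The dynamic law combines two known devices, the funnel gain \cite{funnel} and an additive barrier-gradient term \cite{khatib,cohenbelta}. What we add is that compatibility alone makes their sum succeed, without tuning.

\paragraph*{Organization}
Section~\ref{sec:prelim} formulates the question, Section~\ref{sec:main} answers it, and Section~\ref{sec:ex} gives two examples. The longer proofs follow the conclusion.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\textit{Notation}: We write $|\cdot|$ for the Euclidean norm, $b\cdot u$ for the inner product, $e_j$ for the coordinate vectors, and $r^+:=\max\{r,0\}$. Smooth means $C^\infty$.

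Consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with $f,g$ smooth and $f(0)=0$. A \emph{Lyapunov certificate} is a pair $(V,\alpha)$ of smooth positive definite functions on $\R^n$, with $V$ proper. A \emph{barrier certificate} is a pair $(h_i,\alpha_i)$ of smooth functions $h_i:\R^n\to\R$ and $\alpha_i:\R\to\R$, with $h_i(0)>0$, $\alpha_i(0)=0$, and $\alpha_i$ strictly increasing. Given $N\ge1$ barriers, let
\[
\Cs:=\{x:\min_i h_i(x)\ge0\},\quad \Cs^\circ:=\{x:\min_i h_i(x)>0\}.
\]
The \emph{data} $d_i=(a_i,b_i)\in\R\times\R^m$ at a state $x$ are
\begin{align*}
a_0&:=L_fV+\alpha, & b_0&:=(L_gV)^\top,\\
a_i&:=-L_fh_i-\alpha_i(h_i), & b_i&:=-(L_gh_i)^\top,\quad i\ge1.
\end{align*}
The CLF and CBF inequalities read
\begin{equation}\label{eq:F}
F_i(u):=a_i+b_i\cdot u<0,\qquad i=0,\dots,N.
\end{equation}
A single inequality is solvable exactly when its data lie in
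\[
\Ps:=\{(a,b):b\ne0\text{ or }a<0\}.
\]
Let $\Ds\subset\Ps^{N+1}$ be the set of \emph{compatible} tuples $d=(d_0,\dots,d_N)$, those for which \eqref{eq:F} has a common solution. This set is open. It is also connected, since lowering the $a_i$ leads within $\Ds$ to the convex set where all $a_i<0$.

\begin{definition}[Compatible system]\rm
System \eqref{eq:sys} with its certificates is \emph{compatible} if $d(x)\in\Ds$ for all $x\in\Cs\setminus\{0\}$ and the small control property (SCP) holds in the following form: for every $\varepsilon>0$, each sufficiently small $x\ne0$ admits $|u|<\varepsilon$ with $F_0(u)<0$.
\end{definition}

\begin{definition}[Superposition rule]\label{def:rule}\rm
Fix $n,m,N$. A \emph{memoryless superposition rule} assigns to each Lyapunov certificate a continuous module
\[
\psi_0:(\R^n\setminus\{0\})\times\Ps\to\R^m,
\]
and to each index $i\ge1$ and barrier certificate $(h_i,\alpha_i)$ a continuous module
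\[
\psi_i:(\{h_i>0\}\setminus\{0\})\times\Ps\to\R^m,
\]
such that $\psi_i(x,a,0)=0$ for all $i\ge0$. The feedback is
\begin{equation}\label{eq:sum}
u(x)=\sum_{i=0}^N\psi_i\big(x,a_i(x),b_i(x)\big),\qquad u(0)=0.
\end{equation}
The rule is \emph{universal} if, for every compatible system, every maximal solution starting in $\Cs^\circ$ remains there for all $t\ge0$ and tends to the origin.
\end{definition}

A module thus knows the state and its own certificate. It does not know the other certificates, and it sees the plant only through its own data. A barrier module may blow up at its boundary and need not act along $b_i$. Universality does not require \eqref{eq:F}.

For $(a,b)\in\Ps$ and a weight $q>0$, the weighted Sontag formula \cite{sontag,fp} is
\begin{equation}\label{eq:phi}
\phi(a,b,q):=-p\,b,\qquad p:=\frac{q}{\sqrt{a^2+q|b|^2}-a}.
\end{equation}
It is real analytic on $\Ps\times(0,\infty)$. The gain $p$ is the unique positive root of
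\begin{equation}\label{eq:quad}
|b|^2p^2-2ap=q
\end{equation}
and increases strictly with $q$. By \eqref{eq:quad}, both $u=\phi/2$ and $u=\phi$ satisfy $a+b\cdot u<0$. Sontag's original choice, used in \cite{wk}, is $q=|b|^2$.

\textit{Problem Statement:} Determine for which $(m,N)$ a universal memoryless superposition rule exists and, when none does, how many controller states are needed to make superposition work.

\section{Main Results}\label{sec:main}

\subsection{The Average of Two Sontag Formulas}

Let $N=1$. Give both formulas the \emph{same} weight, write $\phi_i:=\phi(a_i,b_i,q)=-p_ib_i$, and set
\begin{equation}\label{eq:k}
k:=\tfrac12(\phi_0+\phi_1).
\end{equation}
Let $\gamma:=-b_0\cdot b_1$. If $\gamma>0$ and $b_0,b_1$ are linearly independent, define
\[
\Gamma:=\begin{bmatrix}|b_0|^2&-\gamma\\-\gamma&|b_1|^2\end{bmatrix},\quad
\mu:=\Gamma^{-1}\begin{bmatrix}a_0\\a_1\end{bmatrix},\quad
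q^*:=4\gamma\mu_0^+\mu_1^+ .
\]
Otherwise let $q^*:=0$. In particular, $q^*=0$ whenever $m=1$.

\begin{theorem}\label{thm:avg}
For all $d_0,d_1\in\Ps$ and $q>0$,
\begin{equation}\label{eq:id}
2p_0F_0(k)=2p_1F_1(k)=-(q+\phi_0\cdot\phi_1).
\end{equation}
The input $k$ satisfies both inequalities \eqref{eq:F} if and only if $(d_0,d_1)\in\Ds$ and $q>q^*$.
\end{theorem}

\begin{proof}
By \eqref{eq:quad},
\[
2p_0F_0(k)=2a_0p_0-|b_0|^2p_0^2+\gamma p_0p_1=-q-\phi_0\cdot\phi_1,
\]
and the computation for $F_1$ is symmetric. Hence $F_0(k)$ and $F_1(k)$ have the same sign, opposite to that of $\sigma(q):=q-\gamma p_0p_1$. Compatibility is clearly necessary, so assume it.

If $\gamma\le0$, then $\sigma>0$. If $\gamma>0$ and the $b_i$ are dependent, then $b_1=-tb_0$ with $t>0$. The function $tF_0+F_1$ does not depend on $u$, and it is negative by compatibility. The common sign of the $F_i(k)$ is therefore negative.

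In the remaining case, with $p=(p_0,p_1)^\top$,
\begin{equation}\label{eq:gram}
(F_0(k),F_1(k))^\top=\Gamma(\mu-p/2).
\end{equation}
For large $q$ we have $\sigma(q)>0$, because $p_i\sim\sqrt q/|b_i|$ and $\gamma<|b_0||b_1|$. If $\sigma(q)=0$, then \eqref{eq:gram} gives $p=2\mu$, so $\mu_0,\mu_1>0$ and $q=q^*$. Thus $\sigma>0$ on $(q^*,\infty)$.

Conversely, suppose $q^*>0$. Substitution in \eqref{eq:quad} shows that $p=2\mu$ at $q=q^*$. The entries of $\Gamma^{-1}$ are positive, so $F_0(k),F_1(k)<0$ forces $p_i>2\mu_i$, and hence $q>q^*$.
\end{proof}

For a single input, the compatibility condition of \cite{wk} is therefore equivalent to $\phi_0\phi_1>-q$, for any one $q>0$.

\begin{corollary}\label{cor:loop}
Consider a compatible system with $N=1$, and use in \eqref{eq:k} a smooth positive definite weight $q(x)$, with $k(0):=0$.
\begin{enumerate}[(i)]
\item If $m=1$, then $k$ is smooth on $\Cs\setminus\{0\}$, satisfies \eqref{eq:F} there, and is continuous at the origin. The set $\Cs^\circ$ is forward invariant, and the origin is asymptotically stable and attracts all of $\Cs^\circ$.
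\item If $m\ge2$, there is a smooth positive definite $\bar q$, depending on the system, such that the same conclusions hold for every $q\ge\bar q$.
\end{enumerate}
\end{corollary}

\begin{proof}
Where $b_0\ne0$, we have $|\phi_0|\le2a_0^+/|b_0|+\sqrt q$, so the SCP gives $\phi_0\to0$ as $x\to0$. Since $a_1(0)<0$, near the origin $|\phi_1|\le q|b_1|/(2|a_1|)$. This proves continuity at the origin. It also shows that $q+\phi_0\cdot\phi_1>0$ for small $x\neq0$. In particular, $|x|^2>q^*(x)$ for such $x$.

By Theorem~\ref{thm:avg}, the set $\{q>q^*(x)\}=\{\sigma>0\}$ is open in $(\Cs\setminus\{0\})\times(0,\infty)$. Hence $q^*$ is locally bounded on $\Cs\setminus\{0\}$. A partition of unity gives a smooth positive definite $\bar q$ that exceeds $q^*$ there and equals $|x|^2$ near the origin.

In both cases $\dot V<-\alpha$ and $\dot h_1>-\alpha_1(h_1)$ on $\Cs\setminus\{0\}$. The comparison lemma and properness of $V$ give the remaining claims.
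\end{proof}

In particular, $\psi_i(x,a,b)=\frac12\phi(a,b,|x|^2)$ is a universal rule for $m=N=1$. If either module is disconnected, the other still enforces its own inequality.

\subsection{All Formulas That Can Be Added}

Call $\Lambda:\R\to\R$ a \emph{ramp} if it is continuous, both $\Lambda(r)$ and $r-\Lambda(r)$ are strictly increasing, and $\Lambda(r)-r^+\to0$ as $|r|\to\infty$.

\begin{theorem}\label{thm:class}
Let $m=N=1$, and let $\psi_0,\psi_1:\Ps\to\R$ be continuous with $\psi_i(a,0)=0$. The input $\psi_0(d_0)+\psi_1(d_1)$ satisfies \eqref{eq:F} for all $d\in\Ds$ if and only if there are ramps $\Lambda_0,\Lambda_1$ such that, with $r=-a/b$,
\begin{equation}\label{eq:class}
\psi_i(a,b)=\begin{cases}\Lambda_i(r),&b<0,\\ r-\Lambda_{1-i}(r),&b>0.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:class}.
\end{proof}

\begin{remark}\rm
The three example sigmoids in \cite{wk} are derivatives of ramps. The logistic function integrates to $\ln(1+e^r)$. The algebraic sigmoid integrates to $(r+\sqrt{1+r^2})/2$, which gives \eqref{eq:k} with $q=1$. Note also that \eqref{eq:class} is invariant under positive scaling of $(a,b)$. Neither of the two component formulas in \cite{wk} has this invariance, so no constant multiples of them can be added in this way.
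\end{remark}

\begin{remark}\rm
At incompatible data, \eqref{eq:id} shows that $k$ satisfies neither strict inequality. For $m=1$, safety can be given priority by projecting $k$ onto $\{u:F_1(u)\le0\}$. This leaves $k$ unchanged at compatible data and otherwise returns $-a_1/b_1$, the value used in \cite{wk}.
\end{remark}

\subsection{Impossibility with a Second Input or a Second Barrier}

The weight in Corollary~\ref{cor:loop}(ii) depends on the plant and on both certificates, so it does not define a universal rule. The next theorem shows that no other choice of modules does.

\begin{theorem}\label{thm:nogo}
Let $n\ge5$. A universal memoryless superposition rule exists if and only if $m=N=1$.

More precisely, let $m\ge2$ or $N\ge2$. For every rule there is a compatible system, with $V=\alpha=|x|^2/2$, affine $h_i$, and $\alpha_i(s)=s$, and a nonempty open set of initial states in $\Cs^\circ$ for which one of the following holds:
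\begin{enumerate}[(a)]
\item every solution reaches $\partial\Cs$ in finite time;
\item every solution remains for all time in a compact subset of $\Cs^\circ\setminus\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:nogo}.
\end{proof}

In these counterexamples the safe set is convex, the data are compatible on all of $\R^n\setminus\{0\}$, and the plant is $\dot x=-x$ outside a compact set that excludes the origin. The failure is due to the architecture alone.

\subsection{One Integrator Suffices}

For each barrier choose a smooth $\beta_i:(0,\infty)\to\R$ with $0\le\beta_i(s)\le1/s$, equal to $1/s$ for small $s$ and to $0$ for $s\ge h_i(0)/2$. With $\phi_0:=\phi(a_0,b_0,|x|^2)$, extended by zero at the origin, consider
\begin{equation}\label{eq:dyn}
u=\Big(\phi_0-\frac{b_0}{z-V}\Big)-\sum_{i=1}^N\beta_i(h_i)\,b_i,\qquad \dot z=-\alpha(x).
\end{equation}
The scalar $z$ is private to the CLF module. The barrier modules are memoryless, and no module uses another certificate or the number $N$.

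\begin{theorem}\label{thm:dyn}
Consider a compatible system with any $n,m,N$. If $x(0)\in\Cs^\circ$ and $z(0)>V(x(0))$, then every maximal solution of \eqref{eq:sys}, \eqref{eq:dyn} exists for all $t\ge0$, and:
\begin{enumerate}[(i)]
\item $\inf_{t\ge0}h_i(x(t))>0$ for every $i$;
\item $V(x(t))+\int_0^t\alpha(x(\tau))\,d\tau<z(0)$ for all $t\ge0$;
\item $x(t)\to0$, and $u(t)$ is bounded and tends to zero.
\end{enumerate}
Moreover, $\dot V\le-\alpha$ on a neighborhood of $x=0$ that does not depend on $z$, so $x=0$ is stable uniformly in $z(0)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:dyn}.
\end{proof}

Item (ii) is the integrated CLF inequality, with a slack $z(0)-V(x(0))$ that may be chosen arbitrarily small.

\section{Examples}\label{sec:ex}

Let $m=1$, $d_0=(-2,1)$, and $d_1=(4,-4)$, so that the admissible inputs are $1<u<2$. The original Sontag formulas return $2-\sqrt5$ and $1+\sqrt{17}$. Their average, about $2.44$, is inadmissible. With the common weight $q=1$, the formulas return $2-\sqrt5$ and $1+\sqrt2$. Neither value is admissible, but their average, about $1.09$, is.

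Let $m=2$, $a_0=a_1=1$, $b_0=(1,0)$, and $b_1=(-\cos\theta,\sin\theta)$ with $0<\theta<\pi/2$. These data are compatible, and
\[
q^*=\frac{4\cos\theta}{(1-\cos\theta)^2}.
\]
The threshold is unbounded as $\theta\to0$, so no single weight serves all compatible two-input data.

\section{Conclusion}

With one input and one barrier, a compatible CLF and CBF need no blending stage, because two half-Sontag formulas with a common weight can be added. In dimension $n\ge5$, this is the only case that admits a universal memoryless superposition rule. In every other case one controller state is necessary, and one is sufficient. Our counterexamples use two state coordinates as an oscillator, and we have not determined the smallest dimension in which the impossibility holds.

\appendices

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

\paragraph*{1) Necessity}
Let $j=1-i$ and $b_i<0<b_j$. For $r<r'$, the data $(-b_ir,b_i)$ and $(-b_jr',b_j)$ describe the interval $r<u<r'$. Hence
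\begin{equation}\label{eq:pinch}
r<\psi_i(-b_ir,b_i)+\psi_j(-b_jr',b_j)<r'.
\end{equation}
Letting $r'\downarrow r$ gives $\psi_i(-b_ir,b_i)+\psi_j(-b_jr,b_j)=r$ for all $b_i<0<b_j$. The first term is therefore a continuous function $\Lambda_i(r)$ independent of $b_i$, and \eqref{eq:class} follows.

Now \eqref{eq:pinch} reads $r<\Lambda_i(r)+r'-\Lambda_i(r')<r'$. This says exactly that $r-\Lambda_i(r)$ and $\Lambda_i(r)$ are strictly increasing. Finally, both modules tend to zero at $(-1,b)$ as $b\to0$. Hence $\Lambda_i(r)\to0$ as $r\to-\infty$, and $r-\Lambda_i(r)\to0$ as $r\to+\infty$.

\paragraph*{2) Sufficiency}
If $b_0b_1<0$, monotonicity gives \eqref{eq:pinch}. For the other case, note that a ramp satisfies $\Lambda(r)>r^+$, and so $r-\Lambda(r)<\min\{r,0\}$. Each module thus satisfies its own inequality and has the sign of $-b_i$. If $b_0b_1\ge0$, then $b_i\psi_{1-i}\le0$, so adding the other module preserves that inequality. \qed

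\section{Proof of Theorem~\ref{thm:nogo}}\label{app:nogo}

Corollary~\ref{cor:loop} settles $m=N=1$. Otherwise, fix a rule and suppose, for contradiction, that no system as in the theorem exhibits (a) or (b) on a nonempty open set.

\paragraph*{1) Test Systems}
Put $\nu=1$ if $m\ge2$, and $\nu=2$ if $m=1$. For $i>\nu$ take $h_i\equiv1$. These barriers have data $(-1,0)$ and silent modules, so we drop them from the notation. Write $x=(x_0,\dots,x_{n-1})$ and take
\[
V=\alpha=\tfrac12|x|^2,\qquad h_i=c_i-x_i,\quad c_i>0,\quad 1\le i\le\nu.
\]
The module $\psi_0$ is now fixed, and $\psi_i$ depends on $c_i$ but not on the other constant.

On $H:=\{x_0>0\}$, the functions $y:=(V,x_1,\dots,x_\nu)$ and $x_{\nu+1},\dots,x_{n-1}$ form a coordinate system. With $F=(F_0,\dots,F_\nu)$,
\begin{equation}\label{eq:y}
\dot y=F+\rho(x),\qquad \rho:=(-\alpha,h_1,\dots,h_\nu).
\end{equation}
For $x\in H\cap\Cs^\circ$ and data $d$, let $u(x,d):=\sum_i\psi_i(x,d_i)$ and $F_i(x,d):=a_i+b_i\cdot u(x,d)$.

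\begin{lemma}\label{lem:real}
Let $T\subset O\subset H$, with $T$ compact and $O$ open. Prescribe on $O$ smooth data $d:O\to\Ds$ and smooth input-independent velocities $\dot x_j$, $j>\nu$. Then some compatible system has these data and velocities on $T$.
\end{lemma}

\begin{proof}
The prescription and \eqref{eq:y} define smooth $f,g$ on $O$. Take a smooth $\chi:\R^n\to[0,1]$ with compact support in $O$ and $\chi=1$ on $T$, and consider
\[
\dot x=\chi\,(f+gu)-(1-\chi)x.
\]
Its data are $\chi d+(1-\chi)d^0$, where $d^0$ has $a_0=-|x|^2/2$, $a_i=-c_i$, and all $b_i=0$. An input that solves \eqref{eq:F} for $d(x)$ also solves it for this combination. Where $\chi=0$ and $x\ne0$, the input $u=0$ works, which also gives the SCP.
\end{proof}

\paragraph*{2) A Consequence of Excluding (a)}

\begin{lemma}\label{lem:exit}
Let $\bar x\in H$ satisfy $h_i(\bar x)=0$ and $h_j(\bar x)>0$ for $j\ne i$. Let $d\in\Ds$. Assume that $m=1$ or that $u(\cdot,d)$ is bounded near $\bar x$. Then there is no $\delta>0$ such that $F_i(x,d)\ge\delta$ for all $x\in\Cs^\circ$ near $\bar x$.
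\end{lemma}

\begin{proof}
Suppose there is. By Lemma~\ref{lem:real}, realize the constant data $d$, with $\dot x_j=0$ for $j>\nu$, on a small closed ball about $\bar x$. In the part of the ball lying in $\Cs^\circ$, we have $-\dot h_i=F_i+h_i\ge\delta$.

We also have $|\dot y|\le K|\dot h_i|$ there for some $K$. This is clear if $u$ is bounded. If $m=1$, then $b_i\ne0$ because $F_i>0$, so each $F_j$ is a fixed affine function of $F_i$, and the bound follows again.

Thus $y$ moves by at most $Kh_i(x(0))$ before $h_i$ vanishes. Every solution starting in $\Cs^\circ$ close enough to $\bar x$ stays in the ball and reaches $h_i=0$ within time $h_i(x(0))/\delta$. This is (a).
\end{proof}

\paragraph*{3) A Consequence of Excluding (b)}

\begin{lemma}\label{lem:mult}
For every choice of the $c_i$ and every $x^*\in H\cap\Cs^\circ$, there are $w_1,\dots,w_\nu\ge0$ such that
\begin{equation}\label{eq:mult}
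F_0(x^*,d)+\sum_{i=1}^\nu w_iF_i(x^*,d)\le\alpha(x^*)\quad\text{for all }d\in\Ds.
\end{equation}
\end{lemma}

\begin{proof}
Let $v(x,d):=F(x,d)+\rho(x)$ and $S:=v(x^*,\Ds)\subset\R^{\nu+1}$. We claim that $0$ is not interior to the convex hull of $S$.

Granting the claim, there is $w\ne0$ with $w\cdot v\le0$ on $S$. Data with all $b_i=0$ give $v=a+\rho$, where $a$ is any vector with negative entries. Hence $w\ge0$ and $w_0\alpha\ge\sum_{i\ge1}w_ih_i$, which forces $w_0>0$. After normalizing $w_0=1$, we get $w\cdot F\le-w\cdot\rho\le\alpha$, which is \eqref{eq:mult}.

Suppose the claim fails. Then $0$ is interior to the convex hull of finitely many points of $S$. As $\Ds$ is open and connected, some smooth $2\pi$-periodic curve $d(\theta)$ in $\Ds$ passes through the corresponding data. Put $\bar v(\theta):=v(x^*,d(\theta))$.

The integrals $\int_0^{2\pi}\eta\bar v\,d\theta$, over smooth positive periodic functions $\eta$, form a convex cone whose closure contains every $\bar v(\theta)$. This cone is dense and convex, so it equals $\R^{\nu+1}$. Choose such functions $\eta_j^\pm$ with integrals $\pm e_j$. For $s\in\R^{\nu+1}$ with $|s|<2$, define
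\[
\eta(s,\theta):=\sum_{j=0}^\nu\big[(2-s_j)\eta_j^+(\theta)+2\eta_j^-(\theta)\big]>0.
\]
Then
\begin{equation}\label{eq:mean}
\int_0^{2\pi}\eta(s,\theta)\bar v(\theta)\,d\theta=-s.
\end{equation}

Since $n\ge\nu+3$, we may use polar coordinates $(R,\theta)$ in the $(x_{\nu+1},x_{\nu+2})$-plane, centered at the projection of $x^*$. Let $\zeta$ collect the coordinates $x_j$ with $j>\nu+2$, if any. Put $s:=(y-y(x^*))/\varepsilon$ and
\[
T:=\{|s|\le1,\ \varepsilon\le R\le2\varepsilon,\ |\zeta-\zeta(x^*)|\le\varepsilon\}.
\]
By continuity, we can fix $\varepsilon$ so small that $T$ is a compact subset of $H\cap\Cs^\circ$ on which
\[
2\pi\,\eta(s,\theta)\,|v(x,d(\theta))-\bar v(\theta)|\le1/8.
\]
For $\tau\in(0,1)$, use Lemma~\ref{lem:real} to realize on $T$ the data $d(\theta)$ and the velocities
\[
\dot R=0,\qquad\dot\zeta=0,\qquad\dot\theta=\frac1{\tau\varepsilon\,\eta(s,\theta)}.
\]
Along any closed-loop solution in $T$,
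\[
\frac{ds}{d\theta}=\tau\,\eta(s,\theta)\,v(x,d(\theta)).
\]
During one revolution, $s$ therefore moves by at most $K\tau$, with $K$ independent of $\tau$. If $K\tau<1/2$, a revolution that starts in the interior of $T$ with $|s|\le1/2$ is completed there. By \eqref{eq:mean}, and because $\eta$ is Lipschitz in $s$, it ends at a value $s'$ with
\[
|s'-(1-\tau)s|\le\tau/8+K'\tau^2,
\]
where $K'$ is also independent of $\tau$. For small $\tau$ the right side is at most $\tau/4$, so $|s'|\le1/2$.

By induction, and since $\dot\theta$ is bounded on $T$, all solutions starting in the interior of $T$ with $|s|<1/2$ remain in $T$ forever. This is (b), and the claim follows.
\end{proof}

\paragraph*{4) Several Inputs}
Let $m\ge2$ and $c_1=1$. Pairs with independent $b_0,b_1$ are compatible and dense in $\Ps^2$. By continuity, \eqref{eq:mult} holds on all of $\Ps^2$. If $w_1>0$, the choice $b_0=-w_1b_1\ne0$ makes its left side $a_0+w_1a_1$, which is unbounded. Thus $w_1=0$ at every point, that is,
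\[
a_0+b_0\cdot\big(\psi_0(x,d_0)+\psi_1(x,d_1)\big)\le\alpha(x)
\]
for all $x\in H\cap\Cs^\circ$ and all $d_0,d_1\in\Ps$.

Fix $\bar x\in H$ with $h_1(\bar x)=0$. The module $\psi_0$ is continuous at $\bar x$. Taking $d_0=(0,\pm e_j)$ therefore shows that $\psi_1(x,d_1)$ is bounded for $x\in\Cs^\circ$ near $\bar x$, uniformly in $d_1$. Now take the compatible data $d_0=(0,e_1)$ and $d_1=(a_1,e_2)$. Near $\bar x$, the input is bounded independently of $a_1$, so $F_1\ge1$ for large $a_1$. This contradicts Lemma~\ref{lem:exit}.

\paragraph*{5) One Input and Two Barriers}
Let $m=1$ and $\nu=2$. For $i\in\{1,2\}$, say that $\psi_i$ \emph{dominates} at $x\in H\cap\{h_i>0\}$ if some compatible pair $(d_0,d_i)$ satisfies
\[
a_0+b_0\big(\psi_0(x,d_0)+\psi_i(x,d_i)\big)>\alpha(x).
\]
This condition is open in $x$ and does not involve the other barrier.

At a point of $H\cap\Cs^\circ$, domination has two consequences. First, $w_i>0$: otherwise, giving the other barrier the data $(-\varepsilon,0)$ and letting $\varepsilon\downarrow0$ would contradict \eqref{eq:mult}. Second, $\psi_i(x,\cdot)\not\equiv0$: doing the same for both barriers shows that $a_0+b_0\psi_0(x,d_0)\le\alpha(x)$ for all $d_0\in\Ps$.

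\textbf{Step 1.} \emph{Let $\{i,j\}=\{1,2\}$, and let $\bar x\in H$ satisfy $h_i(\bar x)>0$, $h_j(\bar x)=0$, and $\psi_i(\bar x,\cdot)\not\equiv0$. Then $\psi_j$ dominates at points of $\Cs^\circ$ arbitrarily close to $\bar x$.}

Choose $d_i\in\Ps$ with $\psi_i(\bar x,d_i)=4\omega\delta$, where $\omega=\pm1$ and $\delta>0$. Choose $r$ with $a_i+b_ir<0$. For $M>\alpha(\bar x)/\delta$, define $d_j$ and $d_0$ by
\[
F_j(u)=\omega(u-r),\qquad F_0(u)=-M\big(\omega(u-r)+\delta\big).
\]
The three inequalities are compatible, since $u=r-\omega\varepsilon$ solves them for small $\varepsilon>0$. If the assertion fails, then for all $x\in\Cs^\circ$ near $\bar x$,
\[
\omega(\psi_0+\psi_j-r)\ge-\delta-\alpha(x)/M\ge-2\delta.
\]
Also $\omega\psi_i\ge3\delta$ near $\bar x$. Hence $F_j(x,d)\ge\delta$, contradicting Lemma~\ref{lem:exit}.

\textbf{Step 2.} \emph{For some $c_1,c_2$, both modules dominate at a common point $x^*\in H\cap\Cs^\circ$.}

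Let $Q:=\{x_0,x_1,x_2>0\}$ and start with $c_1=1$. There is $\bar x\in Q$ with $\bar x_1<1$ and $\psi_1(\bar x,\cdot)\not\equiv0$. Otherwise the data $d_0=d_2=(-1,0)$, $d_1=(1,1)$ would give $F_1=1$ throughout $Q\cap\Cs^\circ$, for any $c_2$, contradicting Lemma~\ref{lem:exit}.

Set $c_2:=\bar x_2$. By Step 1, $\psi_2$ dominates on a nonempty open set $O\subset Q\cap\Cs^\circ$. Pick $\hat x\in O$, so that $\psi_2(\hat x,\cdot)\not\equiv0$. Now change $c_1$ to $\hat x_1$, which does not affect $\psi_0$ or $\psi_2$. By Step 1 with the roles exchanged, the new $\psi_1$ dominates at some $x^*\in O$ lying in the new $\Cs^\circ$.

\textbf{Step 3.} \emph{Inequality \eqref{eq:mult} cannot hold at $x^*$.}

By Step 2, $w_1,w_2>0$. Put $w_0=1$, $A:=\alpha(x^*)$, and
\[
U_i(r,b):=\psi_i(x^*,-br/w_i,\,b/w_i)\ \ (b\ne0),\qquad U_i(r,0):=0.
\]
Whenever the nonstrict inequalities $b_i(u-r_i)\le0$ have a common solution,
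\begin{equation}\label{eq:U}
\sum_{i=0}^2b_i(U-r_i)\le A,\qquad U:=\sum_{i=0}^2U_i(r_i,b_i).
\end{equation}
To see this, apply \eqref{eq:mult} to the compatible data $(-b_ir_i-\varepsilon,b_i)/w_i$ and let $\varepsilon\downarrow0$. In particular, when all $r_i$ equal $r$,
\begin{equation}\label{eq:pm}
\begin{aligned}
b_0+b_1+b_2=1&\ \Longrightarrow\ U\le r+A,\\
b_0+b_1+b_2=-1&\ \Longrightarrow\ U\ge r-A.
\end{aligned}
\end{equation}

Apply \eqref{eq:pm} with $r=0$ to the triples $(b+1,-b-2,0)$ and $(b,-b-2,3)$. Subtraction gives, for every $b\in\R$,
\[
U_0(0,b+1)-U_0(0,b)\ge U_2(0,3)-2A=:-K.
\]
Next fix $L>0$ with $L\ge3A+4K+1$. Apply \eqref{eq:pm} with $r=-L$ to $(1-b,b-3,1)$, $(1-b,b,0)$, and $(0,0,1)$. This gives
\[
U_1(-L,b-3)-U_1(-L,b)\ge-2A-U_2(-L,1)\ge L-3A.
\]
Summing from $b=0$, we obtain for every positive integer $\ell$
\[
U_0(0,4\ell)\ge-4K\ell,\qquad U_1(-L,-3\ell)\ge(L-3A)\ell.
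\]

Finally take $(r_0,b_0)=(0,4\ell)$, $(r_1,b_1)=(-L,-3\ell)$, and $b_2=0$. These data describe the nonempty interval $-L\le u\le0$, and they give $U\ge\ell$. The left side of \eqref{eq:U} equals $\ell(U-3L)\ge\ell(\ell-3L)$, which exceeds $A$ for large $\ell$. This contradiction completes the proof. \qed

\section{Proof of Theorem~\ref{thm:dyn}}\label{app:dyn}

As in Corollary~\ref{cor:loop}, $\phi_0$ is continuous on $\Cs$. The closed loop is therefore continuous on the open set $\{(x,z):x\in\Cs^\circ,\ z>V(x)\}$. Consider a maximal solution in this set. Since $V<z\le z(0)$, the state remains in the compact set $\Omega:=\Cs\cap\{V\le z(0)\}$.

\paragraph*{1) Global Existence}
There is a bounded function $u^*:\Omega\to\R^m$ with $F_i(u^*(x))\le0$ for all $i$. Near the origin, this follows from the SCP and from $a_i(0)<0$ for $i\ge1$. Elsewhere it follows from compactness, because a solution of \eqref{eq:F} at one state remains a solution at nearby states. This function is used only in the analysis.

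Put $\kappa_0:=1/(z-V)$, $\kappa_i:=\beta_i(h_i)$, and $\xi:=\sum_{i=0}^N\kappa_ib_i$, so that $u=\phi_0-\xi$. Define
\[
W:=\ln\frac{z(0)}{z-V}+\sum_{i=1}^N\int_{h_i}^\infty\beta_i(s)\,ds.
\]
Every term is nonnegative along the solution. Using $F_i(u)\le b_i\cdot(u-u^*)$, we find
\begin{align*}
\dot W&=\sum_{i=0}^N\kappa_iF_i(u)+\sum_{i=1}^N\kappa_i\alpha_i(h_i)\\
&\le\xi\cdot(\phi_0-u^*-\xi)+\sum_{i=1}^N\frac{\alpha_i(h_i)}{h_i}\\
&\le\tfrac14|\phi_0-u^*|^2+\sum_{i=1}^N\frac{\alpha_i(h_i)}{h_i}.
\end{align*}
The last expression is bounded on $\Omega\cap\Cs^\circ$, since each $\alpha_i$ is smooth and vanishes at zero. Thus $W$ grows at most linearly, and $z-V$ and all $h_i$ stay away from zero on bounded time intervals. The solution exists for all $t\ge0$, and $V<z$ is exactly (ii).

\paragraph*{2) Stability and Convergence}
Choose $c>0$ such that $h_i>h_i(0)/2$ on $\{V\le c\}$ for all $i$. On this set the barrier modules vanish, and
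\[
\dot V\le-\alpha-\kappa_0|b_0|^2\le-\alpha.
\]
This proves the stability assertion and shows that the set is forward invariant.

By (ii), $\int_0^\infty\alpha(x(t))\,dt\le z(0)$. Since $\alpha$ is bounded below by a positive constant on $\Omega\cap\{V\ge c\}$, the solution enters $\{V\le c\}$ at some finite time $t_0$. Hence $x(t)\to0$, and (i) follows.

For $t\ge t_0$, the difference $z-V$ is nondecreasing, so $\kappa_0$ is bounded. Because $b_0(0)=0$ and $\phi_0(0)=0$, we get $u=\phi_0-\kappa_0b_0\to0$. As $u(t)$ is continuous, it is also bounded. This proves (iii). \qed

\end{document}
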